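# A near-optimal algorithm for the lexicographic α-robust 1-median problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $q$ scenarios of nonnegative node weights, a point of a network is lexicographically α-robust if, for every $k$, its $k$th largest cost (or regret) is within α of the best attainable value. Kalaï, Aloulou, Vallin and Vanderpooten computed all such points in $O(nq^3)$ time on a tree with $n$ nodes, and in $O(mnq^3)$ time on a network with $m$ edges. We give deterministic algorithms that run in $O((n+q)\,q\log q)$ time on a tree and, after $O(mn\log n)$ preprocessing, in $O(mq\,(n+q\log q))$ time on a network. We also prove that listing the robust segments of a tree requires $\Omega(nq\log q+q^2)$ operations in the algebraic computation tree model. In this model, the tree algorithm is therefore optimal when $q=O(n)$, and within a factor $O(\log q)$ of optimal in all cases.

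**Keywords.** Robustness, 1-median location problem, levels of an arrangement, lower bounds.

**Mathematics Subject Classification.** 90B50, 90B80, 68Q25.

## 1. Introduction

The minmax cost and minmax regret criteria judge a location by its worst scenario alone. Lexicographic α-robustness, introduced by Kalaï, Aloulou, Vallin and Vanderpooten [8], uses all the scenarios. The costs of a location are sorted, and each must be close to the best value attainable at the same rank. The algorithms of [8] pay for this with a cubic dependence on the number $q$ of scenarios, whereas the minmax problem on a tree takes only $O(nq)$ time [10].

We show that most of this extra work can be avoided. For nonnegative weights, and for both costs and regrets, we obtain the following bounds.

| | Algorithm of [8] | This paper | Lower bound (this paper) |
|---|---|---|---|
| Tree | $O(nq^3)$ | $O((n+q)\,q\log q)$ | $\Omega(nq\log q+q^2)$ |
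| Network | $O(mnq^3)$ | $O(mq\,(n+q\log q))$ | $\Omega(mq^2)$ |

Both network algorithms start from the distances and from a subdivision of the edges, which can be computed in $O(mn\log n)$ time. The lower bounds concern algebraic computation trees that list the robust segments explicitly.

The tree algorithm rests on two facts. First, two cost functions may cross on many edges, but they cross in *opposite directions* only on the path joining their medians, and essentially once. Second, an edge can be processed in time nearly linear in $q$ plus its number of opposite crossings. The other crossings, of which the tree may have $\Theta(nq^2)$, are never enumerated.

Section 2 reviews earlier work, and Section 3 gives the definitions. Section 4 contains the algorithm and the lower bound for trees. Section 5 treats general networks, and Section 6 lists the remaining gaps.

## 2. Literature review

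Hakimi [6] showed that the deterministic 1-median problem has an optimal solution at a node. Robust versions with discrete scenarios are studied by Kouvelis and Yu [10]. For interval weights, Averbakh and Berman [1] subdivide the edges at *pseudonodes*, a device that we also use. Ogryczak [13] compared locations through their sorted outcome vectors. Lexicographic α-robustness adds a tolerance to this comparison [8], and its general properties are developed in [9].

To our knowledge, the bounds of [8, Theorems 4.1 and 5.1] are the best published ones for the present problem. On each edge, the method of [8] sweeps the whole arrangement of the $q$ cost lines [5], finds the acceptable intervals of each rank, and intersects them rank after rank. Sorting all interval endpoints at once would already reduce its time on a tree to $O(nq^2\log q)$. However, a method that sweeps every arrangement cannot go below $nq^2$.

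Several related tools are known. The lowest point of one prescribed level of $q$ lines can be found in $O(q\log^2 q)$ time [14], or in $O(q\log q)$ expected time [4]. Here we need all levels on all edges. The use of nodes and crossings of oppositely sloped functions as candidate minimizers is standard for ordered median and $k$-max problems [12, 15]. The greedy rule in Lemma 4.5 is an adaptation of Lawler's scheduling rule [11]. Its implementation with a convex hull under deletions follows Hershberger and Suri [7], who treated scheduling with linear penalties in this way. Our algorithmic contribution is the decomposition that reduces the whole problem to such greedy computations, of total size $O(nq+q^2)$.

We use two published results.

* **Convex hulls** [3]. A set of at most $t$ points in the plane can be maintained under insertions and deletions in $O(\log t)$ amortized time per update, so that a point maximizing a given linear function is found in $O(\log t)$ time. We only need deletions after an initial construction, which is the case studied in [7].
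* **Ben-Or's theorem** [2]. An algebraic computation tree deciding membership in a subset of $\mathbb R^d$ with $h$ connected components has depth $\Omega(\log h-d)$.

## 3. Lexicographic α-robust solutions

Let $G=(V,E)$ be a connected network with $n$ nodes, $m$ edges and positive edge lengths. A point of $G$ is a node or a point of an edge. There are $q\ge2$ scenarios, and scenario $s$ gives node $v$ a weight $w_v^s\ge0$. The cost of a point $x$ under $s$ is $\sum_v w_v^s\,d(x,v)$. Its regret is this cost minus the optimal cost under $s$. As in [8], $C^s(x)$ and the word "cost" stand for either quantity unless we distinguish them.

It is convenient to number ranks from the bottom. Let $L_1(x)\le\dots\le L_q(x)$ be the sorted values $C^s(x)$. Thus $L_k$ is the function $\hat C^{\,q+1-k}$ of [8]. For $\alpha\ge0$, put

$$\ell_k=\min_{x\in G}L_k(x),\qquad \tau_k=\ell_k+\alpha .$$

We call $\ell_k$ the *ideal value* of rank $k$. Note that $\tau_1\le\dots\le\tau_q$.

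**Definition 3.1** ([8]). The set of lexicographic α-robust solutions is

$$A(\alpha)=\{x\in G:\ L_k(x)\le\tau_k\ \text{ for } k=1,\dots,q\}.$$

A point outside $A(\alpha)$ is *rejected*. The intersection of $A(\alpha)$ with an edge is a finite union of disjoint closed segments, possibly reduced to points, called *robust segments*. Solving the problem means listing these segments for every edge. Arithmetic operations and comparisons on real numbers take unit time.

## 4. Lexicographic α-robust 1-median problem on a tree

### 4.1. Preliminaries

Let $G=T$ be a tree. Each $C^s$ is affine on each edge. If we move along an edge towards the subtree $T'$ lying beyond it, the slope of $C^s$ is

$$\sum_{v\in V}w_v^s-2\sum_{v\in T'}w_v^s. \tag{4.1}$$

Hence the values of $C^s$ at all nodes, and a node $v^s$ minimizing $C^s$, are found in $O(n)$ time. Along a path the subtree $T'$ shrinks, so $C^s$ is convex on every path. In particular, **$C^s$ is nondecreasing along every path leaving $v^s$**.

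Each edge gives two opposite *arcs*. We identify an arc $e$ of length $c$ with $[0,c]$, its tail being $0$. Let $\mathcal U_e$ be the family of functions $C^s$ such that $v^s$ is on the tail side of $e$, and let $\mathcal D_e$ be the family of the others. Equal functions from different scenarios are counted separately. On $e$, the members of $\mathcal U_e$ are nondecreasing and those of $\mathcal D_e$ are nonincreasing. Reversing the arc exchanges the two families. All these partitions are found in $O(nq)$ time, by rooting $T$ at each $v^s$ in turn.

A nondecreasing function $u$ *overtakes* a nonincreasing function $d$ on $[0,c]$ if

$$u(0)\le d(0)\quad\text{and}\quad u(c)>d(c).$$

Let $\chi_e$ be the number of overtaking pairs in $\mathcal U_e\times\mathcal D_e$.

**Lemma 4.1.** *Over all arcs of the tree, $\sum_e\chi_e\le q(q-1)$.*

*Proof.* The pair $(C^s,C^{s'})$ belongs to $\mathcal U_e\times\mathcal D_e$ exactly when $e$ is an arc of the directed path from $v^s$ to $v^{s'}$. Along this path, $C^s-C^{s'}$ is nondecreasing. It therefore passes from a nonpositive value to a positive value on at most one arc. □

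### 4.2. Determination of the robust segments of the tree

#### 4.2.1. Principle and notations

The algorithm makes two passes over the arcs.

**Algorithm FAST-LEXROB**

1. Compute all node costs and the families $\mathcal U_e,\mathcal D_e$.
2. On each arc, build the windows of Section 4.2.2 and find the minimum of every $L_k$ (Section 4.2.3). Deduce all $\ell_k$ and $\tau_k$.
3. In each window, compute a list of rejected intervals (Section 4.2.4).
4. On each edge, output the complement of the intervals obtained from its two arcs.

To describe the work on one arc, fix an interval $[0,c]$. Let $\mathcal U$ be a family of $p$ continuous nondecreasing functions and $\mathcal D$ a family of $r$ continuous nonincreasing functions, with $p+r=q$ and $\chi$ overtaking pairs. We do not assume that the functions are affine until Section 4.2.4.

Let $U_1\le\dots\le U_p$ and $D_1\le\dots\le D_r$ be the *levels* of the two families, that is, their values sorted pointwise. Each $U_a$ is continuous and nondecreasing, and each $D_b$ is continuous and nonincreasing. Set $U_0=D_0=-\infty$ and $U_{p+1}=D_{r+1}=+\infty$. The levels of the union satisfy

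$$L_k=\min\{\max(U_a,D_b):\ a+b=k,\ 0\le a\le p,\ 0\le b\le r\}. \tag{4.2}$$

For a nondecreasing $u$ and a nonincreasing $d$ with $u(0)\le d(0)$, define

$$z(u,d)=\max\{y\in[0,c]:\ u(y)\le d(y)\}.$$

Then $u(y)\le d(y)$ if and only if $y\le z(u,d)$. Moreover, $z(u,d)<c$ if and only if $u$ overtakes $d$, and in that case the two functions are equal at $z(u,d)$.

A *primitive* is the evaluation of a member of $\mathcal U\cup\mathcal D$ at a point, or the computation of $z(u,d)$ for an overtaking pair in $\mathcal U\times\mathcal D$. On an arc of a tree, a primitive takes constant time.

#### 4.2.2. Determination of the windows

For $u\in\mathcal U$, put

$$\beta^-(u)=1+|\{d\in\mathcal D: d(0)<u(0)\}|,\qquad \beta^+(u)=1+|\{d\in\mathcal D: d(c)<u(c)\}|.$$

Since $d(0)<u(0)$ implies $d(c)<u(c)$, the function $u$ overtakes exactly $\beta^+(u)-\beta^-(u)$ members of $\mathcal D$.

For $1\le b\le r+1$, define the *window* $W_b$ and the integers $t_b,o_b$ by

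$$W_b=\{u:\ \beta^-(u)\le b\le\beta^+(u)\},\qquad t_b=|W_b|,\qquad o_b=|\{u:\ \beta^+(u)<b\}|.$$

We have $u(0)\le D_b(0)$ if and only if $b\ge\beta^-(u)$, and $u(c)\le D_b(c)$ if and only if $b\ge\beta^+(u)$. By monotonicity, the functions outside the window satisfy

$$\beta^+(u)<b\ \Rightarrow\ u\le D_{b-1}\text{ on }[0,c],\qquad\quad \beta^-(u)>b\ \Rightarrow\ u>D_b\text{ on }[0,c]. \tag{4.3}$$

For $u\in W_b$, the number $z(u,D_b)$ is defined. Sort these $t_b$ numbers as

$$z_{b,1}\ge z_{b,2}\ge\dots\ge z_{b,t_b}.$$

When $z_{b,j}<c$, put $h_{b,j}=D_b(z_{b,j})$.

**Lemma 4.2.**

1. *We have $\sum_b t_b=p+\chi$, and exactly $\chi$ of the numbers $z_{b,j}$ are smaller than $c$.*
2. *For $1\le a\le p$ and $1\le b\le r$, the level $U_a$ overtakes $D_b$ if and only if $a=o_b+j$ for some $j$ with $z_{b,j}<c$. In that case $z(U_a,D_b)=z_{b,j}$.*
3. *All $W_b$, $o_b$, $z_{b,j}$ and $h_{b,j}$ can be computed with $O(q+\chi)$ primitives and $O((q+\chi)\log q)$ other operations.*

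*Proof.* (1) A function $u$ belongs to $\beta^+(u)-\beta^-(u)+1$ windows. Among these, $z(u,D_b)=c$ holds only for $b=\beta^+(u)$. Sum over $u$.

(2) By (4.3), the number of functions $u\in\mathcal U$ with $u(y)\le D_b(y)$ is

$$o_b+|\{j:\ y\le z_{b,j}\}|.$$

Now $U_a(y)\le D_b(y)$ means that this number is at least $a$. This holds everywhere if $a\le o_b$, and nowhere if $a>o_b+t_b$. If $a=o_b+j$ with $1\le j\le t_b$, it holds exactly for $y\le z_{b,j}$.

(3) Sorting the values at $0$ and at $c$ gives all $\beta^\pm(u)$, and hence all $W_b$ and $o_b$.

To list the overtaking pairs, scan $\mathcal U$ by nonincreasing $u(0)$. Keep the functions $d$ with $d(0)\ge u(0)$ in a balanced search tree ordered by $d(c)$, and report those with $d(c)<u(c)$. This takes $O(q\log q+\chi)$ operations.

For each $u$, compute and sort the numbers $z(u,d)$ over the functions $d$ that it overtakes. Let $\beta^-(u)\le b<\beta^+(u)$. The inequality $u(y)>D_b(y)$ says that at least $b$ members of $\mathcal D$ are strictly below $u$ at $y$. Exactly $\beta^-(u)-1$ members are strictly below $u$ everywhere. Any other member is strictly below $u$ at $y$ exactly when it is overtaken and $z(u,d)<y$. Therefore $z(u,D_b)$ is the $(b-\beta^-(u)+1)$th smallest number in the list of $u$. At this point $D_b$ equals $u$, so one evaluation of $u$ gives its height.

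It remains to sort the numbers $z(u,D_b)$ within each window. All sorted lists have length at most $q$, and their total length is $O(q+\chi)$. □

#### 4.2.3. Determination of the ideal values

**Lemma 4.3.** *For every $k$,*

$$\min_{[0,c]}L_k=\min\Big(\{L_k(0),L_k(c)\}\cup\{h_{b,j}:\ z_{b,j}<c,\ o_b+j+b=k\}\Big).$$

*Consequently, all $q$ minima are obtained within the bounds of Lemma 4.2(3).*

*Proof.* Suppose that $z_{b,j}<c$ and $o_b+j+b=k$. At $z_{b,j}$, both $U_{o_b+j}$ and $D_b$ equal $h_{b,j}$. By (4.2), $L_k(z_{b,j})\le h_{b,j}$. So the left side is at most the right side.

Conversely, by (4.2), $\min L_k=\min_y\max(U_a(y),D_b(y))$ for some $a,b$ with $a+b=k$. There are three cases.

* If $b=0$ or $U_a(0)>D_b(0)$, the maximum is $U_a$ throughout. Its minimum is $U_a(0)\ge L_k(0)$.
* If $a=0$ or $U_a(c)\le D_b(c)$, the maximum is $D_b$ throughout. Its minimum is $D_b(c)\ge L_k(c)$.
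* Otherwise $U_a$ overtakes $D_b$, and the minimum is their common value at $z(U_a,D_b)$. By Lemma 4.2(2), this is one of the listed numbers $h_{b,j}$.

Each $h_{b,j}$ is used for only one value of $k$, which gives the time bound. □

#### 4.2.4. Determination of the rejected intervals

The thresholds $\tau_1\le\dots\le\tau_q$ are now known. Let $V_{b,1}\le\dots\le V_{b,t_b}$ be the levels of the family $W_b$. These levels are used only in the analysis. Define

$$\theta_{b,j}=\tau_{o_b+j+b-1},\qquad R_{b,j}=\{y\in[0,z_{b,j}]:\ V_{b,j}(y)>\theta_{b,j}\}.$$

The index of $\tau$ lies between $1$ and $q$. By the definition of $z_{b,j}$,

$$y\le z_{b,j}\iff V_{b,j}(y)\le D_b(y). \tag{4.4}$$

**Lemma 4.4.** *The rejected points of an edge are exactly the points of the sets $R_{b,j}$ associated with its two arcs.*

*Proof.* Let $y\in R_{b,j}$ and $k=o_b+j+b-1$. By (4.4), $\tau_k<V_{b,j}(y)\le D_b(y)$. We count the functions whose value at $y$ is at most $\tau_k$. There are at most $b-1$ in $\mathcal D$ and at most $j-1$ in $W_b$. By (4.3), there are at most $o_b$ in $\mathcal U\setminus W_b$. The total is at most $k-1$, so $L_k(y)>\tau_k$ and $y$ is rejected.

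Conversely, suppose that $L_k(y)>\tau_k$. Let $a-1$ and $b-1$ be the numbers of members of $\mathcal U$ and $\mathcal D$ whose value at $y$ is at most $\tau_k$. Then $a+b-1\le k$, so

$$\min(U_a(y),D_b(y))>\tau_k\ge\tau_{a+b-1}.$$

The two values are not both infinite, since $a+b\le q+1$. After reversing the arc if necessary, we may assume that $a\le p$ and

$$\tau_{a+b-1}<U_a(y)\le D_b(y).$$

Replace $b$ by the smallest index for which $U_a(y)\le D_b(y)$. The inequalities remain true because the thresholds are nondecreasing, and now also $D_{b-1}(y)<U_a(y)$.

By (4.3), exactly $o_b$ members of $\mathcal U\setminus W_b$ are strictly below $U_a(y)$ at $y$, and the others are strictly above it. Hence $j=a-o_b$ lies between $1$ and $t_b$, and $U_a(y)=V_{b,j}(y)$. By (4.4), $y\in R_{b,j}$. □

We do not compute the sets $R_{b,j}$ individually. Their union over one window is easier to find, because $\theta_{b,j}$ is nondecreasing in $j$ while $z_{b,j}$ is nonincreasing.

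**Lemma 4.5.** *Suppose that the members of $W_b$ are affine. In $O(t_b\log q)$ time, one can compute $\gamma_1,\dots,\gamma_{t_b}\in[-\infty,+\infty]$ such that*

$$\bigcup_j R_{b,j}=\bigcup_j\{y\in[0,c]:\ \gamma_j<y\le z_{b,j}\}.$$

*Proof.* We omit the index $b$. Extend the functions affinely to $\mathbb R$ and put

$$\rho(u,\theta)=\sup\{y\in\mathbb R:\ u(y)\le\theta\},\qquad \sup\varnothing=-\infty.$$

Then $u(y)>\theta$ if and only if $y>\rho(u,\theta)$. For $j=1,\dots,t$ in turn, choose a remaining function $u_j\in W$ that maximizes $\rho(u,\theta_j)$, set $\gamma_j=\rho(u_j,\theta_j)$, and delete $u_j$.

Let $y\in[0,c]$ satisfy $\gamma_j<y\le z_j$. All $t-j+1$ functions remaining at the start of step $j$ exceed $\theta_j$ at $y$. Thus $V_j(y)>\theta_j$, and $y\in R_j$.

Conversely, let $y\in R_j$. Fewer than $j$ functions of $W$ are at most $\theta_j$ at $y$. So some $i\le j$ satisfies $u_i(y)>\theta_j\ge\theta_i$. This gives $\gamma_i<y\le z_j\le z_i$, and the identity follows.

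For the implementation, represent $u(y)=\lambda+\mu y$ with $\mu>0$ by the point $(1/\mu,-\lambda/\mu)$. Identical points are stored once, with their multiplicity. Since $\rho(u,\theta)$ is the scalar product of this point with $(\theta,1)$, the hull structure quoted in Section 2 finds the best nonconstant function.

Constant functions are kept in a sorted list. If the smallest remaining constant is at most $\theta_j$, it has $\rho=+\infty$ and we choose it. Otherwise all constants have $\rho=-\infty$, and we choose one only if no nonconstant function remains. Each step takes $O(\log q)$ amortized time. □

#### 4.2.5. Complexity of the algorithm

**Theorem 4.1.** *On a tree with $n$ nodes and $q$ scenarios of nonnegative weights, the set $A(\alpha)$, for costs or for regrets, can be computed deterministically in $O((n+q)\,q\log q)$ time. It consists of at most $n-1+q(q-1)$ robust segments.*

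*Proof.* Lemmas 4.3, 4.4 and 4.5 show that FAST-LEXROB is correct. Step 1 takes $O(nq)$ time. By Lemmas 4.2, 4.3 and 4.5, Steps 2 and 3 take $O((q+\chi_e)\log q)$ time on an arc $e$.

An edge with arcs $e$ and $\bar e$ receives at most $q+\chi_e+\chi_{\bar e}=O(q^2)$ intervals. Step 4 sorts and scans their endpoints in $O((q+\chi_e+\chi_{\bar e})\log q)$ time. By Lemma 4.1, the total time is $O((nq+q^2)\log q)$.

On each arc, all but $\chi_e$ of the intervals have right endpoint $c$, by Lemma 4.2(1). Removing these intervals for both arcs leaves at most one segment of the edge. Each of the remaining intervals increases the number of segments by at most one. The edge thus has at most $1+\chi_e+\chi_{\bar e}$ robust segments, and Lemma 4.1 gives the stated total. □

**Remark 4.1.** The same time bound holds when each rank has its own tolerance $\alpha_k$, a variant proposed in [8, Section 6]. It suffices to use $\tau_k=\min_{k'\ge k}(\ell_{k'}+\alpha_{k'})$. These thresholds are nondecreasing, and they define the required set because $L_k\le L_{k'}$ for $k\le k'$.

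### 4.3. Example

The following example shows that the term $q^2$ is unavoidable, even on a path with six nodes. It uses three elementary constructions proved in Appendix I.

Let $q\ge3$, and put

$$p=\lfloor q/3\rfloor,\quad \nu=q-2p\ge p,\quad \alpha=8p^2,\quad \varepsilon=\frac1{2p+2},\quad H=2p+2 .$$

For $1\le a\le p$, put $g_a=a+1-\varepsilon$ and $\sigma_a=g_aH/(H-g_a)$. Then $g_a<\sigma_a\le H$.

Take a path $v_0,v_1,v_2,v_3,v_4$, with an arc-length coordinate $y$ such that $y(v_2)=-1$ and $y(v_3)=p^2$. The three edges other than $[v_2,v_3]$ have length $\Lambda=11p^3$. We define $q$ functions, each affine on every edge.

* For $1\le a\le p$, the function $u_a$ equals $0$ at $v_0$, equals $\sigma_a$ at $v_1$, and equals $\alpha+((p+1)a+y)/p$ on $[v_2,v_4]$.
* For $1\le b\le p$, the function $d_b$ equals $\alpha+(p+1)b-y$ on $[v_0,v_3]$, and equals $0$ at $v_4$.
* There are $\nu$ copies of a function $\zeta$. It equals $H$ at $v_0$, equals $0$ at $v_1$, and is affine on $[v_1,v_4]$ with $\zeta(v_3)=H$.

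On $[v_2,v_3]$, all $u_a$ and $d_b$ take values in $[7p^2,11p^2]$, while $\zeta\le H<7p^2$.

All these functions have minimum $0$ and are convex. For $u_a$, convexity follows from $2\sigma_a\le u_a(v_2)\le\Lambda/p$. For $d_b$, it follows from $d_b(v_3)\le\Lambda$. By Lemma A.1, they are the regret functions of $q$ scenarios, each giving positive weight to $v_0$.

**Proposition 4.1.** *In this instance, the rejected points of $[v_2,v_3]$ form $p(p+1)/2$ disjoint open intervals of length $1/2$, whose closures are disjoint and lie in $(-\tfrac12,\,p^2-\tfrac12)$.*

*Proof.* We consider three groups of ranks.

For $k\le\nu$, we have $\ell_k=0$, attained at $v_1$. On $[v_2,v_3]$ we have $L_k=\zeta\le\alpha$, so these ranks reject nothing there.

For $k>\nu+p$, any $k$ of the functions include some $u_a$ and some $d_b$. Every $d_b$ is at least $7p^2$ on $[v_0,v_3]$, and every $u_a$ is at least $7p^2$ on $[v_3,v_4]$. Thus $\tau_k\ge15p^2$, and these ranks also reject nothing on $[v_2,v_3]$.

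For $k=\nu+j$ with $1\le j\le p$, Lemma A.2 shows that the minimum of $L_k$ on $[v_0,v_1]$ is $g_j$. On $[v_1,v_3]$, only the copies of $\zeta$ and $u_1,\dots,u_{j-1}$ can be below $g_j$. On $[v_3,v_4]$, only the $p\le\nu$ functions $d_b$ can be below $g_j$. Hence $\ell_{\nu+j}=g_j$.

It follows that $y\in[-1,p^2]$ is rejected exactly when, for some $j\le p$, the $j$th smallest of the values $u_a(y),d_b(y)$ exceeds $\alpha+g_j$. On this edge $u_1<\dots<u_p$ and $d_1<\dots<d_p$, so this $j$th smallest value is $\max_{a+b=j+1}\min(u_a(y),d_b(y))$. Writing $y_{ab}=pb-a$, we have

$$u_a(y)=\alpha+a+b+\frac{y-y_{ab}}p,\qquad d_b(y)=\alpha+a+b-(y-y_{ab}).$$

Since $g_{a+b-1}=a+b-\varepsilon$, the rejected set is

$$\bigcup_{a,b\ge1,\ a+b\le p+1}(y_{ab}-p\varepsilon,\ y_{ab}+\varepsilon).$$

The numbers $y_{ab}$ are distinct integers in $[0,p^2-1]$, and $(p+1)\varepsilon=1/2$. This proves the claim. □

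Thus $A(\alpha)$ has $\Omega(q^2)$ connected components. Lemma A.3 gives an instance for costs with the same property and one more node.

### 4.4. Lower bound

**Theorem 4.2.** *Let $n\ge6$ and let $q$ be sufficiently large. For costs as well as for regrets, every algebraic computation tree that lists the robust segments of trees with $n$ nodes and $q$ scenarios requires $\Omega(nq\log q+q^2)$ operations in the worst case, counting the output.*

*Proof.* The example of Section 4.3 can be enlarged to $n$ nodes by inserting nodes of weight zero. Its output has size $\Omega(q^2)$. The bound $\Omega(nq\log q)$ is proved in Appendix II. □

The bound of Theorem 4.1 is therefore optimal in this model when $q=O(n)$, and is always within a factor $O(\log q)$ of optimal.

## 5. Lexicographic α-robust 1-median problem on general graphs

Identify an edge $(v_i,v_j)$ of length $c$ with $[0,c]$. The distance from its point $y$ to a node $v$ is

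$$\min\{y+d(v_i,v),\ c-y+d(v_j,v)\}.$$

This function is concave and has at most one breakpoint, called a pseudonode [1]. Hence each $C^s$ is concave on the edge, and all scenarios share the same set of at most $n$ possible breakpoints. Computing all distances and sorting the pseudonodes of every edge takes $O(mn\log n)$ time. This preprocessing does not depend on the scenarios, and the algorithm of [8] also starts from this subdivision.

**Theorem 5.1.** *On a network with $n$ nodes, $m$ edges and $q$ scenarios of nonnegative weights, the set $A(\alpha)$, for costs or for regrets, can be computed deterministically in $O(mq\,(n+q\log q))$ time after the above preprocessing.*

*Proof.* On each edge, tabulate each $C^s$ at the endpoints and pseudonodes, and record a point $y^s$ where it is maximal. This takes $O(nq)$ time per edge, because the slope drops by $2w_v^s$ at the pseudonode of $v$. For regrets, subtract the least node cost of each scenario, which is its optimal cost [6].

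*Ideal values.* Cut the edge at the points $y^s$ into at most $q+1$ pieces. On each piece, put $C^s$ in $\mathcal U$ if the piece lies to the left of $y^s$, and in $\mathcal D$ otherwise. These families have the monotonicity required in Section 4.2.1.

A pair $(C^s,C^{s'})$ belongs to $\mathcal U\times\mathcal D$ only on pieces contained in $[y^{s'},y^s]$. On that interval, $C^s-C^{s'}$ is nondecreasing. Thus each ordered pair is overtaking on at most one piece, and the pieces have at most $q(q-1)$ overtaking pairs in total.

A primitive takes $O(\log n)$ time, by binary search among the pseudonodes followed by a linear interpolation. Lemmas 4.2 and 4.3 therefore give the minima of all $L_k$ on the edge in $O(q^2\log(nq))$ time. Taking minima over the edges gives all $\ell_k$ and $\tau_k$.

*Robust segments.* By concavity, each set $\{y:\ C^s(y)>\tau_k\}$ is a relatively open interval of the edge, possibly empty. Its endpoints are found by binary search on the two sides of $y^s$. A point is robust exactly when, for every $k$, it belongs to at most $q-k$ of the intervals with index $k$.

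Sort the $O(q^2)$ endpoints and sweep the edge. Maintain one counter for each $k$, together with the number of counters that exceed their limit. At each coordinate, remove the intervals that end there and do not contain it, test the point, and then insert the intervals that start just after it. This lists the robust segments in $O(q^2\log(nq))$ time.

The total per edge is $O(nq+q^2\log(nq))$. If $n\le q^2$, then $\log n\le2\log q$. If $n>q^2$, then $q\log n=O(n)$. In both cases the total per edge is $O(nq+q^2\log q)$. □

The term $mq^2$ is necessary at every edge density.

**Theorem 5.2.** *Let $q\ge3$ and $1\le N\le M\le N^2$. For costs as well as for regrets, there is an instance on a simple graph with $2N+O(1)$ nodes and $m=\Theta(M)$ edges that has $\Omega(mq^2)$ robust segments.*

*Proof.* In the example of Section 4.3, delete the edge $[v_2,v_3]$. Attach $N$ new nodes to $v_2$ and $N$ new nodes to $v_3$, by edges of length $1/2$. Join the two groups by $M$ edges of length $p^2$ that include a perfect matching. The new nodes have weight zero.

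Every new point lies on a shortest path from $v_2$ to $v_3$, of length $p^2+1$. It therefore has a coordinate $y\in[-1,p^2]$, and its distances to $v_0,\dots,v_4$ are those of the point $y$ in the original path. So the regrets and the ideal values are unchanged.

Each of the $M$ middle edges covers $[-\frac12,p^2-\frac12]$. By Proposition 4.1, it carries $p(p+1)/2+1$ robust segments. Lemma A.3 transfers the construction to costs. □

For $q\ge n$, the bound of Theorem 5.1 is thus within a factor $O(\log q)$ of the worst-case output size.

## 6. Conclusions and perspectives

With nonnegative weights, the lexicographic α-robust points of a tree can be found in $O((n+q)\,q\log q)$ time. When $q=O(n)$, this is the time needed to sort the scenario costs at every node, and it is optimal in the algebraic computation tree model. On general networks, the improvement over [8] is a factor of order $\min\{q^2,\ nq/\log q\}$, apart from the common preprocessing.

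Two gaps remain. On trees with $q$ much larger than $n$, our upper and lower bounds differ by a factor of up to $\log q$. On networks with $q$ much smaller than $n$, we have no lower bound matching the term $mnq$. It would also be useful to compute the smallest α for which $A(\alpha)$ is nonempty within comparable time.

## Appendix I

**Lemma A.1.** *Let $f$ be a convex function on a path $v_0,\dots,v_t$, affine on each edge and with minimum $0$. Then $f$ is the regret function of a nonnegative weight vector that is positive at $v_0$.*

*Proof.* Let $\mu_1\le\dots\le\mu_t$ be the slopes of $f$, and choose $M>\max_i|\mu_i|$. Set

$$w_0=\frac{M+\mu_1}2,\qquad w_i=\frac{\mu_{i+1}-\mu_i}2\quad(0<i<t),\qquad w_t=\frac{M-\mu_t}2 .$$

The total weight is $M$. By (4.1), the cost has slope $\mu_i$ on the $i$th edge. So the cost and $f$ differ by a constant, and the regret equals $f$. □

**Lemma A.2.** *Let $\nu\ge p$, let $0<g_1<\dots<g_p\le H/2$, and put $\sigma_a=g_aH/(H-g_a)$. On $[0,1]$, consider $\nu$ copies of $H(1-t)$, the functions $\sigma_1t,\dots,\sigma_pt$, and any number of functions that are at least $H$. Then $\min L_{\nu+j}=g_j$ for $1\le j\le p$.*

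*Proof.* The numbers $\sigma_a$ increase with $a$. At $t_j=1-g_j/H$, we have $H(1-t_j)=\sigma_jt_j=g_j$, so $L_{\nu+j}(t_j)\le g_j$. For $t\le t_j$, at most $p\le\nu$ functions are below $g_j$. For $t\ge t_j$, at most $\nu+j-1$ functions are below $g_j$. Hence $L_{\nu+j}\ge g_j$ everywhere. □

**Lemma A.3.** *Suppose that a node $v$ has positive weight in every scenario. One can attach a leaf to $v$ and modify the weights so that, on the original network, the new robust set for costs equals the old robust set for regrets. On a tree, the construction takes $O(nq)$ operations.*

*Proof.* Let $K^s\ge0$ be the optimal cost under $s$. Put $K=\max_sK^s$ and $\omega=\min_sw_v^s$. Give the new edge length $\Lambda=1+2K/\omega$. In scenario $s$, move the weight $(K-K^s)/\Lambda\le\omega/2$ from $v$ to the new leaf.

On the original network, each cost increases by $K-K^s$, and so becomes the old regret plus $K$. The leaf carries at most half of the total weight, so all costs are nondecreasing from $v$ to the leaf. The new edge therefore does not lower any ideal value. Thus the new ideal values for costs are the old ideal values for regrets plus $K$, and the claim follows. □

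## Appendix II

*Proof of the bound $\Omega(nq\log q)$ in Theorem 4.2.* Put $p=\lfloor q/2\rfloor$ and $\nu=q-p$. Let $\Pi\subset\mathbb R^{N\times p}$ be the set of matrices in which every row is a permutation of $(1,\dots,p)$. It consists of $(p!)^N$ isolated points. By Ben-Or's theorem, deciding membership in $\Pi$ requires $\Omega(Np\log p)$ operations when $p$ is sufficiently large. We reduce this problem to ours with $O(Np)$ additional operations.

Given a matrix $\xi$, first check that all entries lie in $[1,p]$ and that every row has sum $p(p+1)/2$. If not, then $\xi\notin\Pi$. Otherwise, set

$$H=2p,\qquad \sigma_a=\frac{aH}{H-a}\le 2p,\qquad M=3p(N+1),\qquad \alpha=M-p\ge H .$$

Take a star with centre $v_0$, leaves $v',v_1,\dots,v_N$, and unit edge lengths. In $\nu$ of the scenarios, $v_0$ has weight $H$ and all other nodes have weight zero. In scenario $a$, for $1\le a\le p$, set

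$$w^a_{v'}=\frac{M+\sigma_a}2,\qquad w^a_{v_i}=\frac{\sigma_a+p-\xi_{ia}}2\quad(1\le i\le N),$$

and give $v_0$ the weight needed to reach the total $M$. Each $w^a_{v_i}$ lies in $(0,3p/2]$, so $v_0$ receives at least $p/2$.

By (4.1), the regrets at the nodes are as follows.

| | $v'$ | $v_0$ | $v_i$, $1\le i\le N$ |
|---|---|---|---|
| Scenario $a$ | $0$ | $\sigma_a$ | $\alpha+\xi_{ia}$ |
| Each of the other $\nu$ scenarios | $H$ | $0$ | $H$ |

All regrets increase from $v_0$ to each $v_i$, so the ideal values are attained on $[v',v_0]$. We have $\ell_k=0$ for $k\le\nu$. Lemma A.2, with $g_a=a$, gives $\ell_{\nu+j}=j$ for $1\le j\le p$.

At $v_i$, the $\nu$ smallest regrets equal $H\le\alpha$. Hence $v_i$ is robust if and only if, for every $j$, the $j$th smallest entry of row $i$ is at most $j$. Since the row has sum $p(p+1)/2$, this holds exactly when the row is a permutation of $(1,\dots,p)$.

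Thus $\xi\in\Pi$ if and only if $v_1,\dots,v_N$ are all robust, which can be read from the robust segments. Taking $N=n-2$ proves the bound for regrets. Taking $N=n-3$ and applying Lemma A.3 at $v_0$ proves it for costs. □
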